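\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lev}{Lev}
\newcommand{\e}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}

\begin{document}
\title{\bf Endogenous Interactive Fixed Effects:\\
Limits to Identification and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the coefficient on one nonrandom regressor in a panel whose interactive
fixed effects have rank at most $R$. The factors may be weak, and they may depend
on the errors. With i.i.d.\ normal errors the coefficient is then not point
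identified at any sample size. In fact, $R\ge2$ factors can shift it by
$\sqrt{R(R-1)}$ OLS standard errors while the data have exactly the distribution
of a regression without factors. We propose an estimator that solves one monotone
equation in the eigenvalues of a symmetrized residual matrix. For every regressor
of rank at least $3R$, and independent heteroskedastic errors with a known fourth
moment bound, its error matches our lower bound up to a constant and the
replacement of $R$ by $3R$. For i.i.d.\ normal errors we also obtain constants.
If $R$ is fixed and the regressor has many asymptotically equal singular values,
we find the exact asymptotic half-length of the shortest equal-tailed
fixed-length confidence interval. At the 95\% level with one factor it is $4.43$
standard errors. For general regressors, if $R$ diverges more slowly than an
effective rank of the regressor, our intervals come within a factor
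$\pi/\sqrt8\approx1.11$ of the shortest.
\end{abstract}

\section{Introduction}

Let $Y$ and $X$ be observed $N\times T$ matrices that satisfy
\begin{equation}\label{model}
Y=X\beta+\Gamma+U,\qquad \rank(\Gamma)\le R .
\end{equation}
Here $U$ is noise, $\Gamma$ collects the interactive fixed effects, and the scalar
$\beta$ is to be estimated. The theory of Bai (2009) requires strong factors.
Armstrong, Weidner and Zeleneev (2025, henceforth AWZ) remove this requirement.
Their estimator has error $O_p(1/\min\{N,T\})$, and their confidence interval (CI)
adds a bound on the bias to the usual margin. They leave open how much shorter a
robust interval could be.

One feature of their argument suggests a model in which this question has a sharp
answer. Their nuclear norm bound rests on an inequality that holds for each
realization of $(\Gamma,U)$. Consequently the proof of their rate result never
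uses $\e[U\mid\Gamma]=0$, although their coverage theorem does. Their estimator
tolerates \emph{endogenous} factors, which depend on the errors as well as on the
regressor. Such dependence arises when aggregate conditions respond to individual
shocks (Gabaix, 2011), or when units sort into latent groups after seeing their
shocks. It also arises when the records of a few units or periods are altered in
a way that depends on the data, since replacing a row or column is a change of
rank one.

This paper asks what can be learned about $\beta$ when the rank bound is the only
restriction on $\Gamma$. We call $\sigma/\|X\|_F$, the standard deviation of OLS
without factors and with error variance $\sigma^2$, one \emph{standard error}.
There are three findings.

First, part of the problem is one of identification. Suppose the errors are
i.i.d.\ normal. For every $X$, every $R\ge2$ and every $|t|\le\sqrt{R(R-1)}$, we
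construct $R$ factors such that $Y$ has \emph{exactly} the distribution of a
regression without factors whose coefficient is $t$ standard errors from $\beta$.
Three factors can thus center the $t$-statistic for a true null at $2.4$, and no
specification test has any power to reveal them.

Second, a simple estimator nearly attains the resulting bound. We rotate
$Y-Xb$ into the singular vector basis of $X$, symmetrize it, apply a bounded
increasing function to its eigenvalues, and choose $b$ so that their sum is zero.
Each factor changes the sum by at most one. The factors are never estimated. For
independent heteroskedastic errors with four moments, we give finite sample upper
and lower bounds of the same form. Under the conditions that AWZ place on $X$,
both have order $R/\sqrt{NT}$ for fixed $R$ and any ratio $N/T$.

Third, under i.i.d.\ normal errors we obtain the constants. Suppose that $R$ is
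fixed and that $X$ has many asymptotically equal singular values. This holds for
a centered i.i.d.\ regressor when $N\gg T\gg1$. We find the shortest equal-tailed
fixed-length CI, and its half-length is given by elliptic integrals. At the 95\%
level it equals $4.43$, $6.76$ and $9.05$ standard errors for $R=1,2,3$. For a
general regressor, with $R$ large but small relative to an effective rank of $X$,
we determine the optimum to within a factor $\pi/\sqrt8$.

The upper bounds apply in particular to exogenous factors. The lower bounds use
the dependence between $\Gamma$ and $U$, and we do not claim them for exogenous
factors.

\bigskip
\noindent{\bf Related literature}

\noindent
Large panels with interactive effects were studied by Pesaran (2006) and Bai
(2009). Moon and Weidner (2015) bound the error of least squares by
$O_p(\min\{N,T\}^{-1/2})$ without strong factors. Zhu (2019) attains the rate
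$\sqrt{NT}$ with weak exogenous factors, i.i.d.\ normal errors and a regressor
that is a low rank matrix plus normal noise. He also shows that uncertainty about
weak factors must lengthen CIs. Chen and Freeman (2026) obtain $\sqrt{NT}$
normality for factors that are strong enough to be detected. Compressing the data
onto the column space of the regressor is an idea of Higgins (2021).

Our approach follows Huber (1964, 1968), who pairs a bounded score with two least
favorable distributions. Here rank takes the place of the number of contaminated
observations. Donoho (1994) shows that linear procedures are nearly minimax over
convex parameter spaces, and AWZ use this theory after a convex relaxation. Our
bounds concern the rank constraint itself.

The exact construction is related to reflection coupling (Lindvall and Rogers,
1986) and uses the rounding method of Shmoys and Tardos (1993). For a weak factor
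that is independent of the noise, the log likelihood ratio is known to be
asymptotically a linear statistic of the eigenvalues (Onatski, Moreira and Hallin,
2013; Johnstone and Onatski, 2020). Lemma~\ref{l:tilt} shows that a factor which
depends on the noise can produce an infinite-dimensional family of such ratios.

\bigskip
Section~\ref{s:con} defines the model and the estimator, and Section~\ref{s:imp}
gives the algorithm. Section~\ref{s:res} states the theorems.
Section~\ref{s:num} evaluates the constants. All proofs are in the appendix.

\section{Construction of estimates and confidence intervals}\label{s:con}

\subsection{Setup}

\begin{assumption}\label{a:rank}
Model \eqref{model} holds with $X$ nonrandom and $R\ge1$. The dependence between
$\Gamma$ and $U$ is unrestricted.
\end{assumption}

\begin{assumption}\label{a:err}
The $U_{it}$ are independent, with $\e U_{it}=0$ and $\e U_{it}^4\le K\sigma^4$.
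\end{assumption}

Assumption~\ref{a:err} concerns the marginal law of $U$. A random regressor is
handled by conditioning on it. The \emph{normal model} consists of all
distributions that satisfy Assumption~\ref{a:rank} with $U_{it}$ i.i.d.\
$N(0,\sigma^2)$ and $\sigma$ known.

Fix $\alpha\in(0,1)$ and write $z_*=z_{1-\alpha/2}$ for the normal quantile. Two
numbers describe the normal model. The \emph{identification radius} $B_R$ is the
supremum of the $b\ge0$ for which some law of $Y$ is compatible with both
$\beta=b$ and $\beta=-b$. The \emph{minimax half-length} $L_R$ is the infimum of
the $\ell$ for which some estimator satisfies
\begin{equation}\label{tails}
\Pr(\hat\beta-\beta>\ell)\le\alpha/2,\qquad
\Pr(\hat\beta-\beta<-\ell)\le\alpha/2
\end{equation}
throughout the model. This is the criterion of Huber (1968).

Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of $M$, padded with zeros.
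Write $\|M\|_F$ and $\|M\|_*$ for the Frobenius and nuclear norms. The relevant
measure of variation in the regressor turns out to be
\begin{equation}\label{nu}
\nu_q(M)=\max_{k\ge1}\frac1{\sqrt k}\sum_{j=q+1}^{q+k}s_j(M),
\qquad \nu(M)=\nu_0(M).
\end{equation}
We have $\nu(M)\le\|M\|_F$, with equality when the nonzero singular values are
equal. A maximizer $k$ for $\nu_q(X)$ is called the \emph{effective rank}.

\subsection{Spectral M-estimators}

A \emph{score} is an odd, nondecreasing, infinitely differentiable function $\psi$
such that $\psi'$ has compact support and $\int\psi'=1$. A function is applied to
a symmetric matrix through its eigenvalues.

\begin{definition}\label{d:est}
Fix a score $\psi$, a scale $\tau>0$, and integers $q\ge0$, $k\ge1$ with
$s_{q+k}(X)>0$. Let the columns of $P$ and $Q$ be left and right singular vectors
$q+1,\dots,q+k$ of $X$, so that $S=P'XQ$ is positive and diagonal. For an
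$N\times T$ matrix $M$, put
\[
\mathcal H(M)=\frac{P'MQ+Q'M'P}{\sqrt{2k}} .
\]
The \emph{spectral M-estimator} $\hat\beta$ is the midpoint of the set of zeros of
\[
\mathcal S(b)=\tr\psi\big(\mathcal H(Y-Xb)/\tau\big).
\]
\end{definition}

Since $\mathcal H(X)=\sqrt{2/k}\,S$, the function $\mathcal S$ is continuous and
nonincreasing, and runs from $k/2$ to $-k/2$. Its zeros can be found by
bisection. Robustness comes from an inequality that involves no probability.

\begin{lemma}\label{l:det}
If $A$ is symmetric and $\rank(\Gamma)\le R$, then
$|\tr\psi(A+\mathcal H(\Gamma))-\tr\psi(A)|\le R$.
\end{lemma}

\subsection{Choice of the score}

Let $\rho(x)=\sqrt{4-x^2}/(2\pi)$ be the semicircle density on $[-2,2]$. For a
function with expansion $\phi(2\cos\theta)=\sum_{j\ge0}a_j\cos j\theta$, define
\[
\omega(\phi)^2=\frac12\sum_{j\ge1}ja_j^2,\qquad
\kappa(\phi)=\sqrt2\int\phi'\rho .
\]
With normal errors and $\tau=\sigma$, the noise in $\mathcal S(\beta)$ has
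asymptotic standard deviation $\omega(\psi)$. If $k$ is the effective rank, the
slope of $\mathcal S$ is about $-\kappa(\psi)\nu_q(X)/\sigma$. In view of
Lemma~\ref{l:det}, one should therefore minimize
$(R+z_*\omega(\psi))/\kappa(\psi)$.

The solution is explicit. For $\gamma\in(0,1)$ put $\bar\gamma=\sqrt{1-\gamma^2}$
and
\[
\cI(\gamma)=\int_0^{\pi/2}\sqrt{(\gamma^2-\sin^2\theta)_+}\,d\theta,\qquad
\cJ(\gamma)=\gamma^2-\frac4\pi\cI(\gamma)\cI(\bar\gamma).
\]
Define $\gamma$ and $u_\alpha(R)$ by
\begin{equation}\label{u}
\pi R\sqrt{\cJ(\gamma)}=\sqrt2\,z_*\,\cI(\bar\gamma),\qquad
u_\alpha(R)=\frac{\pi R}{\sqrt2\,\cI(\bar\gamma)} .
\end{equation}
The first equation has a unique solution by Lemma~\ref{l:ell}. Let $\psi_\gamma$
be the odd function with
\begin{equation}\label{psi}
\psi_\gamma'(x)=\frac12\sqrt{\frac{4\gamma^2-x^2}{4-x^2}}\ \text{ for }|x|\le2\gamma,
\qquad \psi_\gamma'(x)=0\ \text{ otherwise}.
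\end{equation}
Smoothed versions of $\psi_\gamma/(2\cI(\gamma))$ are scores, and their criterion
values approach $u_\alpha(R)$. As $R$ grows, $\gamma\to0$ and the score approaches
half the sign function. That limit corresponds to taking the median of the
generalized eigenvalues of $\mathcal H(Y)$ with respect to $\mathcal H(X)$.

\section{Implementation}\label{s:imp}

The antisymmetric part of $P'YQ$ does not involve $\beta$. It can therefore be
used to estimate $\sigma$ without a preliminary regression.

\begin{algorithm}\label{alg}
The inputs are $Y$, $X$, $R$, a score $\psi$, a number $\varepsilon>0$, and an
integer $q$ with $0\le q<\rank(X)$.
\begin{enumerate}
\item Let $k$ attain the maximum in $\nu_q(X)$, and compute $P$ and $Q$.
\item Let $\hat\sigma$ be the median singular value of
$(P'YQ-Q'Y'P)/\sqrt{2k}$, divided by the upper quartile $0.8079\ldots$ of $\rho$.
\item Compute $\hat\beta$ with $\tau=\hat\sigma$, and report
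\begin{equation}\label{ci}
\hat\beta\pm\frac{(1+\varepsilon)R+z_*\omega(\psi)}{\kappa(\psi)}\cdot
\frac{\hat\sigma}{\nu_q(X)} .
\end{equation}
\end{enumerate}
\end{algorithm}

The integer $q$ discards dominant principal components of $X$, which would
otherwise make $k$ small. For a given score, $\hat\beta$ does not depend on $R$.
Sensitivity to $R$ can thus be read directly from \eqref{ci}.

\begin{remark}[Controls]\label{r:con}
Suppose the model also contains $\Lambda_0A'+BF_0'$, with $\Lambda_0,F_0$ known
and $A,B$ unrestricted. This covers unit effects, time effects, unit trends and
leading principal components of $X$. Replace $X$ by its projection off
$\Lambda_0$ on the left and off $F_0$ on the right. The added term then drops out
of $P'YQ$, and the part removed from $X$ has the same form as that term. All our
bounds on estimation error, $B_R$ and $L_R$ therefore hold with the projected
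regressor. We do not treat controls of high rank.
\end{remark}

\section{Theoretical results}\label{s:res}

\subsection{Exact observational equivalence}

For a nonrandom $N\times T$ matrix $M$, let $d(M)$ be the least $m$ with the
following property. There are matrices $G$ and $\tilde G$ on one probability
space, each with i.i.d.\ $N(0,1)$ entries, such that
\[
\rank(G+M-\tilde G)\le m\quad\text{almost surely.}
\]
Thus $d(M)$ factors can imitate the mean shift $M$ exactly. This number can be far
smaller than $\rank(M)$.

\begin{theorem}\label{t:couple}
There is a universal constant $C$ such that, for all $N$, $T$ and $M$:
\begin{enumerate}[(i)]
\item If $m\ge2$ and $\nu(M)^2\le m(m-1)$, then $d(M)\le m$. The coupling can be
chosen so that $\|G+M-\tilde G\|_*=\|M\|_*$.
\item $d(M)\le\frac12\nu(M)+C\big(1+\nu(M)^{3/4}\big)$.
\end{enumerate}
\end{theorem}

To obtain the first finding of the introduction, take $M=tX/\|X\|_F$,
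$U=\sigma\tilde G$ and $\Gamma=\sigma(G+M-\tilde G)$. Then
$Y=X(\beta+t\sigma/\|X\|_F)+\sigma G$. These factors are weak, since
$\|\Gamma\|_*\le\sigma|t|\min\{N,T\}^{1/2}$.

\subsection{Finite sample bounds for every regressor}

Define $r(m)=m\big/\max_{j\ge m}\sqrt j\,s_j(X)$, with $r(m)=\infty$ if
$\rank(X)<m$.

\begin{theorem}\label{t:rate}
\begin{enumerate}[(i)]
\item For every $X$ and $R\ge1$, we have $L_R\ge B_R\ge\sigma\,r(R)/4$.
\item There are a score $\psi$ and a constant $C$, depending only on $\alpha$ and
$K$, with the following property. Let Assumptions~\ref{a:rank} and \ref{a:err}
hold, and let $\rank(X)\ge3R$. Take $q=0$ and $\tau=\sigma$, and let $k$ maximize
$\sqrt j\,s_j(X)$ over $j\ge3R$. Then the spectral M-estimator satisfies
\eqref{tails} with $\ell=C\sigma\,r(3R)$.
\end{enumerate}
\end{theorem}

Whenever $r(3R)$ and $r(R)$ have the same order, the minimax error has the order
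of the identification radius. Neither dimension of the panel needs to be large.

\subsection{Coverage and sharp constants}

The remaining results concern sequences of models. They hold along every sequence
that meets their conditions, and hence uniformly over $\beta$ and $\Gamma$. Let
$P_i,Q_t\in\mathbb R^k$ be the rows of $P$ and $Q$, and put
\[
\Lev=k^{-2}\sum_i\|P_i\|^4\sum_t\|Q_t\|^4 .
\]
This is at most the largest leverage $\max_i\|P_i\|^2$, which is at most one.

\begin{theorem}\label{t:cover}
Let Assumptions~\ref{a:rank} and \ref{a:err} hold, with $\e U_{it}^2=\sigma^2$.
Fix $K$, $\psi$ and $\varepsilon$, and let $R/k\to0$ in Algorithm~\ref{alg}.
Suppose that the errors are normal, or that $\Lev\to0$, or that $R\to\infty$.
Then the interval \eqref{ci} misses $\beta$ on each side with probability at most
$\alpha/2+o(1)$. The same holds with $\sigma$ in place of $\hat\sigma$.
\end{theorem}

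Call a sequence of regressors \emph{flat} if $\nu(X)/\|X\|_F\to1$ and the
effective rank for $q=0$ diverges. An example, in probability, is $X=H+V$, where
$V$ is i.i.d.\ with mean zero, positive variance and four moments,
$\|H\|_F=o(\sqrt{NT})$, $T\to\infty$ and $N/T\to\infty$. Indeed, with unit
variance, $\e\|V'V/N-I\|_F^2=O(T^2/N)=o(T)$. A fixed number of strong factors in
$X$ can first be controlled for as in Remark~\ref{r:con}.

\begin{theorem}\label{t:exact}
Consider the normal model with $R\ge1$ fixed and a flat sequence of regressors.
\begin{enumerate}[(i)]
\item With $u_\alpha(R)$ defined in \eqref{u},
\[
L_R=\big(u_\alpha(R)+o(1)\big)\frac{\sigma}{\|X\|_F} .
\]
The interval \eqref{ci} with $q=0$ comes arbitrarily close to this constant when
$\varepsilon$ is small and $\psi$ is a fine enough smoothing of
$\psi_\gamma/(2\cI(\gamma))$.
\item Fix $|t|<\pi R/\sqrt2$. There are distributions in the model with
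coefficient $\beta$ under which the law of $Y$ is within $o(1)$, in total
variation, of the law of $X(\beta+t\sigma/\|X\|_F)+U$.
\end{enumerate}
\end{theorem}

By part (ii), a single factor can move the coefficient by $2.2$ standard errors
and remain asymptotically undetectable. The next theorem drops flatness.

\begin{theorem}\label{t:general}
Consider the normal model. Let $\nu_q(X)>0$ and let $k$ attain the maximum in
$\nu_q(X)$. If $R\to\infty$, $q/R\to0$ and $R/k\to0$, then
\[
\big(2-o(1)\big)\frac{\sigma R}{\nu_q(X)}\le B_R\le L_R\le
\Big(\frac\pi{\sqrt2}+o(1)\Big)\frac{\sigma R}{\nu_q(X)} .
\]
The interval \eqref{ci} comes arbitrarily close to the upper constant when
$\varepsilon$ is small and $\psi'$ is concentrated near zero.
\end{theorem}

The ratio of the two constants is $\pi/\sqrt8$. We have not determined the exact
constant for regressors that are not flat.

\subsection{Comparison to other results in the literature}\label{s:comp}

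Take $N\ge T$. Without controls, Assumption~3 of AWZ gives
$\|X\|_F=O(\sqrt{NT})$ and a matrix $V$ with $\tr(V'X)\asymp NT$ and
$s_1(V)=O(\sqrt N)$. Hence $\|X\|_*$ is at least of order $T\sqrt N$. The largest
$cT$ singular values sum to at most $\sqrt{cT}\|X\|_F$. For small $c$ it follows
that $s_{\lceil cT\rceil}(X)$ is at least of order $\sqrt N$. Both bounds in
Theorem~\ref{t:rate} then have order $\sigma R/\sqrt{NT}$ for $3R\le cT$. This
improves on the rate of AWZ by a factor $\sqrt{N/T}$. On the other hand, their
rate result permits dependent errors, and their CI handles heteroskedasticity
without a known moment bound.

Lengths can also be compared. The weights $A$ of AWZ satisfy $\tr(A'X)=1$, so
$s_1(A)\ge1/(\sqrt T\|X\|_F)$ and $\|A\|_F\ge1/\|X\|_F$. Their bias bound is
asymptotically at least $2Rs_1(U)s_1(A)$. Under their assumptions and with
i.i.d.\ normal errors, their half-length is therefore asymptotically at least
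\begin{equation}\label{awz}
2R\big(1+\sqrt{N/T}\big)+z_*
\end{equation}
standard errors.

\section{Numerical values}\label{s:num}

Table~\ref{tab} evaluates \eqref{u} and \eqref{awz}. The entries are asymptotic
formulas and involve no simulation. Most of the optimal length is accounted for by
the undetectable shift $\pi R/\sqrt2$.

\begin{table}[h]
\centering
\caption{Half-lengths of 95\% CIs in standard errors, for flat regressors}
\label{tab}
\begin{tabular}{cccccc}
\toprule
$R$&$\gamma$&$\pi R/\sqrt2$&Optimum $u_\alpha(R)$&\eqref{awz}, $N=T$&\eqref{awz}, $N=10T$\\
\midrule
1&0.65&2.22&4.43&5.96&10.28\\
2&0.51&4.44&6.76&9.96&18.61\\
3&0.44&6.66&9.05&13.96&26.93\\
\bottomrule
\end{tabular}
\end{table}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, G., A. Guionnet and O. Zeitouni (2010). \emph{An Introduction to Random
Matrices}. Cambridge University Press.

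Armstrong, T., M. Weidner and A. Zeleneev (2025). Robust estimation and inference
in panels with interactive fixed effects. arXiv:2210.06639, version of May 2025.

Bai, J. (2009). Panel data models with interactive fixed effects.
\emph{Econometrica} 77.

Bai, Z. and J. Yao (2005). On the convergence of the spectral empirical process
of Wigner matrices. \emph{Bernoulli} 11.

Chen, K. and H. Freeman (2026). Linear regression with common unobserved
heterogeneity. arXiv:2610.25589.

Donoho, D. (1994). Statistical estimation and optimal recovery.
\emph{Annals of Statistics} 22.

Gabaix, X. (2011). The granular origins of aggregate fluctuations.
\emph{Econometrica} 79.

Higgins, A. (2021). Fixed $T$ estimation of linear panel data models with
interactive fixed effects. arXiv:2110.05579.

Huber, P. (1964). Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics} 35.

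Huber, P. (1968). Robust confidence limits.
\emph{Z. Wahrscheinlichkeitstheorie verw.\ Gebiete} 10.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian
matrices. \emph{Duke Mathematical Journal} 91.

Johnstone, I. and A. Onatski (2020). Testing in high-dimensional spiked models.
\emph{Annals of Statistics} 48.

Lindvall, T. and L. Rogers (1986). Coupling of multidimensional diffusions by
reflection. \emph{Annals of Probability} 14.

Lytova, A. and L. Pastur (2009). Central limit theorem for linear eigenvalue
statistics of random matrices with independent entries.
\emph{Annals of Probability} 37.

Moon, H. and M. Weidner (2015). Linear regression for panel with unknown number
of factors as interactive fixed effects. \emph{Econometrica} 83.

Onatski, A., M. Moreira and M. Hallin (2013). Asymptotic power of sphericity
tests for high-dimensional data. \emph{Annals of Statistics} 41.

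Pesaran, M. (2006). Estimation and inference in large heterogeneous panels with a
multifactor error structure. \emph{Econometrica} 74.

Shmoys, D. and \'E. Tardos (1993). An approximation algorithm for the generalized
assignment problem. \emph{Mathematical Programming} 62.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong
factors? arXiv:1910.10382.
\par}

\appendix
\section{Proofs}

\noindent{\bf Notation and standard facts.}
Constants $c$ and $C$ may change between appearances. Let $\mu$ be the law on
symmetric $k\times k$ matrices with density proportional to
$\exp(-\frac k4\tr W^2)$. This is the Gaussian orthogonal ensemble. If $G$ is
standard normal, then $W=\mathcal H(G)\sim\mu$, and
\begin{equation}\label{split}
G=\sqrt{k/2}\,PWQ'+G^\perp\quad\text{with $G^\perp$ independent of $W$.}
\end{equation}
We use three facts about $W\sim\mu$ as $k\to\infty$ (Johansson, 1998; Bai and Yao,
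2005; Lytova and Pastur, 2009; Anderson, Guionnet and Zeitouni, 2010).
\begin{enumerate}[(G1)]
\item The eigenvalue distribution converges to $\rho$, and $s_1(W)\to2$, in
probability.
\item For smooth Lipschitz $\phi$, the statistic
$\mathcal L_\phi=\tr\phi(W)-\e_\mu\tr\phi(W)$ is sub-Gaussian uniformly in $k$,
and converges in law to $N(0,\omega(\phi)^2)$.
\item The function $\tr(W-z)^{-1}-k\int\rho(x)(x-z)^{-1}dx$ is bounded in
probability, uniformly on compact subsets of $\mathbb C\setminus[-2,2]$.
\end{enumerate}

All lower bounds use the following observation. Suppose that data sets $Y_+$ and
$Y_-$ from the normal model, with coefficients $b$ and $-b$, can be coupled so
that
\begin{equation}\label{two}
\Pr(Y_+=Y_-)>\alpha .
\end{equation}
Then $L_R\ge b$. Indeed, on this event either $\hat\beta(Y_-)\ge0$ or
$\hat\beta(Y_+)<0$. If \eqref{tails} held with $\ell<b$, each would have
probability at most $\alpha/2$. In particular, $L_R\ge B_R$.

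\subsection{Proof of Lemma \ref{l:det}}

Write $P'\Gamma Q=ab'$, where $a$ and $b$ have $R$ columns. Then
\[
2(ab'+ba')=(a+b)(a+b)'-(a-b)(a-b)' .
\]
Let $n_A(x)$ count the eigenvalues of $A$ above $x$. Adding a positive
semidefinite matrix of rank at most $R$ raises this count by between $0$ and $R$.
Hence $|n_{A+\mathcal H(\Gamma)}-n_A|\le R$. The claim follows from
$\tr\psi(A)=-k/2+\int\psi'n_A$. \qed

\medskip
Since $\mathcal S$ is nonincreasing, the lemma gives
\begin{equation}\label{miss}
\hat\beta<\beta-\ell\quad\Longrightarrow\quad
\tr\psi\Big(\frac{\mathcal H(U)+\ell\sqrt{2/k}\,S}{\tau}\Big)\le R .
\end{equation}
The right side does not involve $\Gamma$. The other tail is handled by changing
the sign of $U$, so we treat only this one.

\subsection{Proof of Theorem \ref{t:couple}}

\subsubsection{Auxiliary lemmas}

\begin{lemma}\label{l:sphere}
Let $p\ge2$ and $0\le\ell\le2\sqrt{p-1}$. There are $N(0,I_p)$ vectors $\xi$ and
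$\tilde\xi$ with $\|\xi-\tilde\xi\|=\ell$ almost surely.
\end{lemma}

\begin{proof}
The length of an $N(0,I_p)$ vector has density $f(r)\propto r^{p-1}e^{-r^2/2}$.
Let $0<r<\ell/2$. Using $\log(a/b)\ge2(a-b)/(a+b)$ for $a\ge b>0$, we get
\[
\log\frac{f(\ell-r)}{f(r)}\ge(\ell-2r)\Big(\frac{2(p-1)}\ell-\frac\ell2\Big)\ge0 .
\]
Draw $r$ from $f$. Set $\tilde r=\ell-r$ with probability
$\min\{1,f(\ell-r)/f(r)\}$, and set $\tilde r=r$ otherwise. This move is
reversible, so $\tilde r$ has density $f$. It is always made when $r<\ell/2$.
Therefore $|r-\tilde r|\le\ell\le r+\tilde r$, and there are two vectors of
lengths $r$ and $\tilde r$ at distance $\ell$. Apply one independent uniform
orthogonal transformation to both.
\end{proof}

For $m\ge2$ put $\Lambda_m=\max\{2m(m-1),\,4(m-3\sqrt m)_+^2\}$.

\begin{lemma}\label{l:step}
Let $V$ be a nonrandom $j\times m$ matrix, and let $\delta\ge0$ satisfy
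$\delta\|V\|_F^2\le\Lambda_m$. There are random vectors $w\in\mathbb R^j$ and
$v\in\mathbb R^m$ such that $\|v\|^2=\delta$ and both $w$ and $w-Vv$ are
$N(0,I_j)$.
\end{lemma}

\begin{proof}
If $V$ has a kernel, choose $v$ in it. Otherwise take a singular value
decomposition $V=\sum_{r\le m}\sqrt{\lambda_r}a_rb_r'$ with
$0<\lambda_1\le\dots\le\lambda_m$. The variables $y_r=a_r'w/\sqrt{\lambda_r}$ are
independent $N(0,1/\lambda_r)$.

Consider a block of $p\ge2$ indices whose largest eigenvalue is $\lambda$. On this
block we can write $y=\xi/\sqrt\lambda+y^0$, where $\xi\sim N(0,I_p)$ and $y^0$ is
an independent normal vector. Replace $\xi$ by $\tilde\xi$ from
Lemma~\ref{l:sphere}. This gives $\tilde y$ with the same law as $y$, at any
prescribed squared distance up to $4(p-1)/\lambda$. Disjoint blocks can be treated
independently, and their squared distances add. Leave the remaining coordinates
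of $w$ unchanged and put $v=\sum_r(y_r-\tilde y_r)b_r$. Then $w-Vv\sim N(0,I_j)$.

It remains to find blocks that allow a large enough total. One block
$\{1,\dots,p\}$ allows
\[
\max_p\frac{4(p-1)}{\lambda_p}\ge\frac{4\sum_p(p-1)}{\sum_p\lambda_p}
=\frac{2m(m-1)}{\|V\|_F^2}.
\]
If $m>9$, we may instead use the first $h=\lfloor m/p\rfloor-1$ consecutive blocks
of size $p=\lceil\sqrt m\rceil$. Comparing each block with the next gives
$p\sum_{l\le h}\lambda_{lp}\le\|V\|_F^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{l\le h}\frac{4(p-1)}{\lambda_{lp}}\ge\frac{4p(p-1)h^2}{\|V\|_F^2}.
\]
Finally, $(p-1)h\ge m-m/p-2(p-1)\ge m-3\sqrt m$.
\end{proof}

\begin{lemma}\label{l:seq}
If $2s_{j+1}(M)\sum_{i\le j}s_i(M)\le\Lambda_m$ for all $j$, then $d(M)\le m$. The
coupling satisfies $\|G+M-\tilde G\|_*=\|M\|_*$.
\end{lemma}

\begin{proof}
Let $M=PSQ'$ be a singular value decomposition with $S$ of order $n=\min\{N,T\}$,
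and write $\sqrt2S=\operatorname{diag}(\delta_j)$. We build symmetric $n\times n$
matrices $Z$ and $\tilde Z$ column by column, together with vectors
$v_j\in\mathbb R^m$ that satisfy $\|v_j\|^2=\delta_j$.

Choose any such $v_1$. After $j$ steps, let $V_j$ have rows $v_1',\dots,v_j'$.
Then $\delta_{j+1}\|V_j\|_F^2\le\Lambda_m$ surely. Conditionally on the past, draw
$(w,v_{j+1})$ from Lemma~\ref{l:step}, whose construction can be made measurable
in $V_j$. Above the diagonal, let column $j+1$ equal $w$ in $Z$ and
$w-V_jv_{j+1}$ in $\tilde Z$. At the end, give both matrices the same independent
$N(0,2)$ diagonal entries.

Each new column is standard normal given the past. So both matrices have
independent $N(0,1)$ entries above the diagonal. Moreover,
\[
Z+\sqrt2S-\tilde Z=V_nV_n' ,
\]
where the diagonal entries agree because $\|v_j\|^2=\delta_j$. As in
\eqref{split}, set $G=PZQ'/\sqrt2+G^\perp$ and
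$\tilde G=P\tilde ZQ'/\sqrt2+G^\perp$. Then
$G+M-\tilde G=PV_nV_n'Q'/\sqrt2$. This matrix has rank at most $m$ and nuclear
norm $\tr S$.
\end{proof}

Put $t_j=\sqrt j-\sqrt{j-1}$.

\begin{lemma}\label{l:round}
Let $s_1\ge\dots\ge s_n\ge0$ satisfy $\sum_{j\le p}s_j\le\sqrt p$ for all $p$. For
every integer $h\ge1$ there are permutations $\pi_1,\dots,\pi_h$ and numbers
$e_j\ge0$ such that
\[
s_j\le\frac1h\sum_{l\le h}t_{\pi_l(j)}+e_j,\qquad
\nu(\operatorname{diag}(e))\le h^{-1/2}.
\]
\end{lemma}

\begin{proof}
The vector $s$ is weakly majorized by $t$. Hence $s\le\Pi t$ entrywise for some
doubly stochastic $\Pi$. Cut row $j$ of $h\Pi$, from left to right, into
probability vectors $x^{j,1},\dots,x^{j,h}$. These $nh$ vectors together place
mass $h$ on each column.

Transportation polytopes with integer margins have integer vertices. We can
therefore choose an index $i(j,l)$ in the support of each $x^{j,l}$ so that every
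column is chosen exactly $h$ times. The edges $(j,i(j,l))$ form an $h$-regular
bipartite multigraph. By K\"onig's theorem it splits into $h$ perfect matchings,
which we take as the $\pi_l$.

Since $t$ is decreasing, $t_{i(j,l)}\ge t'x^{j,l+1}$ for $l<h$. Summing over $l$
proves the first claim with $e_j=t'x^{j,1}/h$. A sum of $p$ of the $e_j$ equals
$\sum_iy_it_i$ for some $y_i\in[0,1]$ with $\sum_iy_i=p/h$. By concavity of the
square root, this is at most $\sqrt{p/h}$.
\end{proof}

\subsubsection{Proof of the theorem}

Part (i) follows from Lemma~\ref{l:seq}, because
$s_{j+1}\sum_{i\le j}s_i\le(\sum_{i\le j}s_i)^2/j\le\nu(M)^2$. It implies that
$d(M)\le\nu(M)+2$.

For part (ii), gluing two couplings along their common marginal shows that
\begin{equation}\label{sub}
d(M_1+M_2)\le d(M_1)+d(M_2).
\end{equation}
Suppose that $s_j(M_1)\le at_j$ for all $j$. Since $2t_{j+1}\sqrt j\le1$,
Lemma~\ref{l:seq} applies once $a\le2(m-3\sqrt m)$. Thus
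$d(M_1)\le a/2+C(1+\sqrt a)$.

Now let $a=\nu(M)>0$, and apply Lemma~\ref{l:round} to the singular values of
$M/a$. This writes $M$ as a sum of $h$ matrices whose ordered singular values are
at most $at_j/h$, plus one matrix with $\nu\le ah^{-1/2}$. By \eqref{sub},
\[
d(M)\le a/2+C(h+\sqrt{ah})+ah^{-1/2}+2 .
\]
Take $h=\lceil\sqrt a\rceil$. \qed

\subsection{Proofs of Theorems \ref{t:rate} and \ref{t:cover}}

Normalize $\sigma=1$ and put $W=\mathcal H(U)$.

\subsubsection{Auxiliary lemma}

\begin{lemma}\label{l:mom}
Let Assumption~\ref{a:err} hold. Let $\phi$ be smooth with compactly supported
derivative, and put $F=\tr\phi(W)$. Let $F^0$ be the same statistic for
independent normal errors with the same variances.
\begin{enumerate}[(i)]
\item If the first four derivatives of $g$ are bounded, then
$|\e g(F)-\e g(F^0)|\le C\sqrt{\Lev}$.
\item If $\phi$ is odd, then $\e F^2\le C$.
\item Let all variances equal one and let $k\to\infty$. For smooth compactly
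supported $\chi$ and nonrandom symmetric $B$ with $s_1(B)\le1$,
\[
k^{-1}\tr(B\chi(W))=k^{-1}\tr(B)\int\chi\rho+o_p(1).
\]
Also, the eigenvalue distribution of $\mathrm i(P'UQ-Q'U'P)/\sqrt{2k}$ converges
in probability to $\rho$.
\end{enumerate}
The constants depend only on $K$, $g$ and $\int(1+|s|)^3|\widehat{\phi'}(s)|\,ds$.
\end{lemma}

\begin{proof}
Write $W=\sum U_{it}E_{it}$ with $E_{it}=(P_iQ_t'+Q_tP_i')/\sqrt{2k}$, and put
$e_{it}=\|P_i\|\|Q_t\|/\sqrt k$. Then $e_{it}^2\le1/k$, $\sum e_{it}^2=k$ and
$\sum e_{it}^4=\Lev$. Let $\partial_{it}$ denote the derivative in $U_{it}$. We
claim that, for every value of $U$ and $1\le p\le4$,
\begin{equation}\label{der}
|\partial_{it}^pF|\le Ce_{it}^p,\qquad
\sum(\partial_{it}F)^2\le C,\qquad
\sum|\partial_{it}^3F|\le C\sqrt{\Lev}.
\end{equation}
The gradient of $F$ is $\sqrt{2/k}\,P\phi'(W)Q'$, which gives the second bound. By
Fourier inversion and Duhamel's formula, $\partial_{it}^pF$ is the integral of
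$\tr(E_{it}O_1\cdots E_{it}O_p)$ against a finite measure that does not depend on
$(i,t)$. Each $O_l$ is a symmetric unitary matrix of the form $e^{\mathrm isW}$.
This gives the first bound. For $p=3$, each term in the expanded trace pairs three
copies of $P_i$ and three of $Q_t$. It therefore contains a mixed factor
$P_i'O_lQ_t$, and is at most $Ce_{it}^2|P_i'O_lQ_t|/\sqrt k$. Since
$\sum_{it}|P_i'O_lQ_t|^2=k$, the Cauchy--Schwarz inequality gives the third bound.

(i) Let $\Psi=g\circ F$. By \eqref{der}, $|\partial_{it}^4\Psi|\le Ce_{it}^4$ and
\[
\sum|\partial_{it}^3\Psi|\le
C\sum\big(|\partial_{it}^3F|+e_{it}^2|\partial_{it}F|\big)\le C\sqrt{\Lev}.
\]
For a centered variable $u$, Taylor's formula gives
\[
\e[uh(u)]=\e u^2\,\e h'(u)+\tfrac12\e u^3\,\e h''(u)+O(\e u^4\sup|h'''|).
\]
Let $U^0$ be the normal errors, independent of $U$. Differentiate
$\e\Psi(\sqrt sU+\sqrt{1-s}\,U^0)$ in $s$. Apply the last formula to each $U_{it}$
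and Gaussian integration by parts to each $U^0_{it}$. The second derivatives
cancel, and the remainder is at most $C(\sqrt{\Lev}+\Lev)$.

(ii) By symmetry $\e F^0=0$, so $|\e F|\le C$ by (i). Let $U^{it}$ be $U$ with
entry $(i,t)$ set to zero. The Efron--Stein inequality and Taylor's formula give
\[
\operatorname{var}F\le\sum\e\big(F(U)-F(U^{it})\big)^2
\le C\sum\big(\e[\partial_{it}F(U^{it})^2]+e_{it}^4\big).
\]
We have $|\partial_{it}F(U^{it})-\partial_{it}F(U)|\le Ce_{it}^2|U_{it}|$. The sum
is therefore bounded by \eqref{der}.

(iii) For normal errors, $\e\chi(W)$ is a multiple of the identity by orthogonal
invariance. The first claim then follows from (G1) and the Gaussian Poincar\'e
inequality. The second is Wigner's theorem. In general, Duhamel's formula bounds
the $p$-th derivative of $k^{-1}\tr(B\chi(W))$ in $U_{it}$ by $Ce_{it}^p/k$.
Replace the errors by normal ones, one at a time. The expectation of a smooth test
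function of this statistic changes by at most $C\sum e_{it}^3/k\le Ck^{-1/2}$. The
same bound applies to the Hermitian matrix in the second claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{t:rate}}

(i) Suppose that $d(2bX)\le2R$. Split $G+2bX-\tilde G$ as $\Gamma_--\Gamma_+$, with
both terms of rank at most $R$. Then $bX+\Gamma_++G=-bX+\Gamma_-+\tilde G$. Hence
\begin{equation}\label{dB}
d(2bX)\le2R\quad\Longrightarrow\quad B_R\ge b .
\end{equation}
Let $a=\max_{j\ge R}\sqrt j\,s_j(X)$. Remove the leading $R-1$ singular components
of $X$. The remainder $X_1$ has $s_j(X_1)\le a/\sqrt j$, so $\nu(X_1)\le2a$. If
$4ab\le R$, Theorem~\ref{t:couple}(i) gives $d(2bX_1)\le R+1$. Since
$d(M)\le\rank(M)$ always, \eqref{sub} gives $d(2bX)\le2R$.

(ii) We have $\e\|W\|_F^2\le Ck$. Choose $A$ so that $\|W\|_F^2\le A^2k/2$ with
probability at least $1-\alpha/4$. Choose a score with $\psi'\ge c>0$ on
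$[-A-1,A+1]$. By Lemma~\ref{l:mom}(ii), there is $A_1>0$ such that
$|\tr\psi(W)|\le A_1$ with probability at least $1-\alpha/4$. Work on the
intersection of these two events.

At least $k/2$ eigenvalues of $W$ lie in $[-A,A]$. Hence
\[
\tr\psi(W+\delta I)\ge c\delta k/2-A_1\qquad(0\le\delta\le1).
\]
Put $C_1=2(A_1+2)/c$. If $C_1R/k\le1$, the right side exceeds $R$ at
$\delta=C_1R/k$. Otherwise we use Chebyshev's inequality for the eigenvalues. For
a large constant $\delta_0\ge1$, it gives
\[
\tr\psi(W+\delta_0I)\ge k\psi(\delta_0/2)-2A^2k/\delta_0^2>k/3\ge R .
\]
In both cases $\tr\psi(W+\delta I)>R$ at $\delta=\delta_0C_1R/k$. The matrix
$S-s_k(X)I$ is positive semidefinite. So \eqref{miss} rules out
$\hat\beta<\beta-\ell$ when $\ell\sqrt{2/k}\,s_k(X)=\delta$. This value of $\ell$
is $Cr(3R)$. \qed

\subsubsection{Proof of Theorem \ref{t:cover}}

The matrix in step 2 of the algorithm differs from $(P'UQ-Q'U'P)/\sqrt{2k}$ by a
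matrix of rank at most $2R=o(k)$. By interlacing and Lemma~\ref{l:mom}(iii),
$\hat\sigma\to1$ in probability.

Put $a=(1+\varepsilon)R+z_*\omega(\psi)$, and note that $a=O(R)$. By \eqref{miss},
the interval lies below $\beta$ only if
\begin{equation}\label{miss2}
\tr\psi(W/\hat\sigma+D)\le R,\qquad\text{where }
D=\frac a{\int\psi'\rho}\cdot\frac S{\tr S}.
\end{equation}
Let $D_0$ be $D$ with its entries truncated at $A\tr(D)/k$, for a constant $A$. At
most $k/A$ entries are affected. Since $k$ is a maximizer in \eqref{nu}, the
largest $l$ entries of $D$ sum to at most $\sqrt{l/k}\tr D$. Therefore
\[
\tr D_0\ge(1-A^{-1/2})\tr D,\qquad \|D_0\|_F^2\le A(\tr D)^2/k=o(R).
\]
The map $M\mapsto\tr\psi(M)$ is monotone, and it becomes convex after adding
$C\|M\|_F^2$. Hence
\[
\tr\psi(W/\hat\sigma+D)\ge\tr\psi(W/\hat\sigma)
+\tr\big(D_0\psi'(W/\hat\sigma)\big)-C\|D_0\|_F^2 .
\]

We next remove $\hat\sigma$. The functions $x\psi'(sx)$ are odd, and
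Lemma~\ref{l:mom}(ii) applies to them uniformly over $s\in[1/2,2]$. Integrating in
$s$ gives, for $\eta\le1/2$,
\[
\e\sup_{|s-1|\le\eta}|\tr\psi(sW)-\tr\psi(W)|\le C\eta .
\]
Also $\sup_x|\psi'(sx)-\psi'(x)|\to0$ as $s\to1$. Together with
Lemma~\ref{l:mom}(iii), this yields
\[
\tr\psi(W/\hat\sigma+D)\ge\tr\psi(W)+(1-A^{-1/2})a-o_p(R).
\]
Take $A$ large. Outside an event of vanishing probability, \eqref{miss2} then
implies
\[
\tr\psi(W)\le-z_*\omega(\psi)-\varepsilon R/2 .
\]
If the errors are normal or $\Lev\to0$, then $\tr\psi(W)$ converges in law to
$N(0,\omega(\psi)^2)$ by (G2) and Lemma~\ref{l:mom}(i). If $R\to\infty$, the
probability of the last display vanishes by Lemma~\ref{l:mom}(ii). \qed

\subsection{Proof of Theorem \ref{t:exact}}

\subsubsection{Auxiliary lemmas}

For smooth Lipschitz $\phi$, let $\mu_\phi$ have density
$e^{\mathcal L_\phi}/\e_\mu e^{\mathcal L_\phi}$ with respect to $\mu$. By (G2),
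these densities are uniformly integrable and their logarithms are jointly
asymptotically normal. So $\mu_\phi$ is contiguous to $\mu$, and
\begin{equation}\label{tv}
1-\|\mu_\phi-\mu_\chi\|_{TV}\to2\Phi\big(-\omega(\phi-\chi)/2\big),
\end{equation}
where $\Phi$ is the normal distribution function. Completing the square shows that
for $\chi(x)=hx$, the measure $\mu_\chi$ is the law of $W+(2h/k)I$ with
$W\sim\mu$.

The next lemma is the main step. It identifies tilts of $\mu$ that endogenous
factors can produce.

\begin{lemma}\label{l:tilt}
Let $g$ be a real polynomial with $g(0)=0$, and write
$g(e^{\mathrm i\theta})=\phi(2\cos\theta)+\mathrm i\xi(\theta)$. Suppose that
$\xi(\theta)<\pi$ and $\xi(\theta)/\sin\theta>0$ on $[0,\pi]$, where the ratio is
extended by continuity. The polynomial $\phi$ can be modified outside a
neighborhood of $[-2,2]$ so that it is smooth and Lipschitz and the following
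holds. For each fixed $m$ there are $W\sim\mu$ and a random $k\times m$ matrix $V$
such that the law of $W+VV'$ is within $o(1)$ of $\mu_{m\phi}$ in total variation.
\end{lemma}

\begin{proof}
\emph{Step 1: the factor.} Parametrize $\mathbb C\setminus[-2,2]$ by $z=w+1/w$
with $0<|w|<1$. Then $2\phi(z)=g(w)+g(1/w)$. Define
\[
f_0(z)=e^{-g(w)},\qquad
c(z)=\frac{e^{-g(w)}-e^{-g(1/w)}}{1/w-w},\qquad \tilde c=e^{2\phi}c .
\]
The formula for $c$ is invariant under $w\mapsto1/w$, so $c$ is entire in $z$. At
$x=2\cos\theta$ we have $c=e^{-\phi}\sin\xi/\sin\theta>0$ and
$f_0(x+\mathrm i0)=e^{-\phi+\mathrm i\xi}$. The functions $f_0$ and $1/f_0$ are
bounded and tend to one at infinity. Since $\rho=\sin\theta/\pi$, Stieltjes
inversion gives
\begin{equation}\label{stj}
f_0(z)=1+\int\frac{c(x)\rho(x)}{x-z}dx,\qquad
\frac1{f_0(z)}=1-\int\frac{\tilde c(x)\rho(x)}{x-z}dx .
\end{equation}
The definitions also give the identity
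\begin{equation}\label{key}
\frac{f_0}c-\frac1{\tilde cf_0}=\frac1w-w=z-2w .
\end{equation}

Fix an ellipse $\mathcal C$ around $[-2,2]$ such that $c$ has no zero on or inside
it. On the real line outside $\mathcal C$, modify $\phi$ and $c$ so that they are
smooth and eventually constant, with $c>0$. Keep $\tilde c=e^{2\phi}c$. One
\emph{move} takes $W$ to $\tilde W=W+vv'$, where $v\mid W\sim N(0,c(W)/k)$.

We show that for each fixed $j\ge0$, a move takes $\mu_{j\phi}$ to within $o(1)$
of $\mu_{(j+1)\phi}$. Moves contract total variation, so $m$ moves then prove the
lemma. We compare two laws for $(W,v)$:
\begin{align*}
\mathsf P:&\quad W\sim\mu_{j\phi},\quad v\mid W\sim N(0,c(W)/k);\\
\mathsf Q:&\quad \tilde W\sim\mu,\quad v\mid\tilde W\sim N(0,\tilde c(\tilde W)/k).
\end{align*}
The map $(W,v)\mapsto(\tilde W,v)$ has Jacobian one. Put
$\chi=\frac12\log c-j\phi$. Up to a nonrandom additive term,
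\begin{equation}\label{lr}
\log\frac{d\mathsf P}{d\mathsf Q}
=k\Delta+(j+1)\tr\phi(\tilde W)+\big[\tr\chi(\tilde W)-\tr\chi(W)\big],
\end{equation}
where
\[
\Delta=\tfrac14(\tr\tilde W^2-\tr W^2)
+\tfrac12v'\tilde c(\tilde W)^{-1}v-\tfrac12v'c(W)^{-1}v .
\]

\emph{Step 2: fluctuations.} Let $f(z)=\det(\tilde W-z)/\det(W-z)$. Then
\[
f(z)=1+v'(W-z)^{-1}v,\qquad 1/f(z)=1-v'(\tilde W-z)^{-1}v .
\]
Under $\mathsf Q$, conditionally on $\tilde W$ with eigenvalues $\lambda_i$,
\[
1/f(z)=1-\frac1k\sum_i\frac{\tilde c(\lambda_i)y_i^2}{\lambda_i-z},
\qquad y_i\text{ i.i.d. }N(0,1).
\]
By (G1), (G3), Cauchy's formula and \eqref{stj}, the conditional mean is
$1/f_0+O_p(1/k)$, uniformly on compact sets away from $[-2,2]$. The conditional
variance there is $O(1/k)$.

Put $\zeta_k=\sqrt k(1/f-1/f_0)$. Cauchy's formula on a smaller ellipse shows that
$\zeta_k$ is tight in the continuous functions on $\mathcal C$. It also shows that
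$\zeta_k=O_p(1)$ uniformly outside $\mathcal C$. Apply Lindeberg's theorem, using
(G1) for the covariances. The conditional law of $\zeta_k$ given $\tilde W$ then
converges in probability to the law of a Gaussian element $\zeta$. \emph{This
limit law is nonrandom.}

Under $\mathsf P$, the same argument and contiguity show that $\sqrt k(f-f_0)$ is
tight on $\mathcal C$ and $O_p(1)$ uniformly outside it. Recall that $f_0$ is
bounded away from zero and infinity. So under both laws $\zeta_k$ is tight, and
with probability tending to one $f$ has no zero or pole on or outside
$\mathcal C$. One of the two spectra lies inside $\mathcal C$ by (G1), and hence
so does the other.

\emph{Step 3: cancellation of the first-order term.} On this event, let $\log f$
be the branch outside $\mathcal C$ that vanishes at infinity. For $b$ analytic on
and inside $\mathcal C$, the residue theorem gives
\begin{gather*}
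v'b(W)v=-\frac1{2\pi\mathrm i}\oint bf\,dz,\qquad
v'b(\tilde W)v=\frac1{2\pi\mathrm i}\oint\frac bf\,dz,\\
\tr b(\tilde W)-\tr b(W)=-\frac1{2\pi\mathrm i}\oint b'\log f\,dz .
\end{gather*}
The bracket in \eqref{lr} therefore converges to the same constant under both
laws. Moreover,
\[
\Delta=\frac1{4\pi\mathrm i}\oint
\Big(\frac fc+\frac1{\tilde cf}-z\log f\Big)dz .
\]
Write $f=f_0e^\delta$, so that $\delta=-f_0\zeta_k/\sqrt k+O_p(1/k)$ on
$\mathcal C$. By \eqref{key}, the term of $\Delta$ that is linear in $\delta$
equals
\[
\frac1{4\pi\mathrm i}\oint\Big(\frac{f_0}c-\frac1{\tilde cf_0}-z\Big)\delta\,dz
=-\frac1{2\pi\mathrm i}\oint w\,\delta\,dz=0 .
\]
The last equality holds because $w\delta$ is analytic outside $\mathcal C$ and is
$O(z^{-2})$ at infinity. The cubic remainder in $k\Delta$ is $O_p(k^{-1/2})$.
Consequently, under both laws,
\begin{equation}\label{lr2}
\log\frac{d\mathsf P}{d\mathsf Q}=\eta_k+Z_k+\mathcal Q(\zeta_k)+o_p(1).
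\end{equation}
Here $\eta_k$ is nonrandom, $Z_k=(j+1)\mathcal L_\phi(\tilde W)$, and $\mathcal Q$
is a fixed continuous real quadratic form.

\emph{Step 4: integrating out the factor.} The variable $Z_k$ is tight under
$\mathsf Q$ by (G2). It is tight under $\mathsf P$ by contiguity, because
$\tr\phi(\tilde W)-\tr\phi(W)=O_p(1)$. By Markov's inequality,
$d\mathsf P/d\mathsf Q$ is tight under $\mathsf Q$ and its reciprocal is tight
under $\mathsf P$. So \eqref{lr2} forces $\eta_k$ to be bounded. It follows that
$d\mathsf P/d\mathsf Q$ is tight under $\mathsf P$, which means that it is
uniformly integrable under $\mathsf Q$.

Pass to a subsequence along which $\eta_k\to\eta$. By Step 2, $(Z_k,\zeta_k)$
converges in law under $\mathsf Q$ to an independent pair $(Z,\zeta)$. Uniform
integrability gives $e^\eta\,\e e^Z\,\e e^{\mathcal Q(\zeta)}=1$. Now truncate
$e^{\mathcal Q}$ at a constant, apply the conditional convergence from Step 2, and
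let the constant grow. This gives
\[
\e_{\mathsf Q}\Big[\frac{d\mathsf P}{d\mathsf Q}\,\Big|\,\tilde W\Big]
\ge e^{\eta+Z_k}\,\e e^{\mathcal Q(\zeta)}-o_p(1)
=\frac{e^{Z_k}}{\e_\mu e^{Z_k}}-o_p(1).
\]
The left side is the density of $\tilde W$ under $\mathsf P$ with respect to
$\mu$. The fraction on the right is the density of $\mu_{(j+1)\phi}$, and it is
uniformly integrable. The negative part of their difference therefore tends to
zero in $L^1(\mu)$. Both integrate to one, so the whole difference does too. Every
subsequence has such a further subsequence, which completes the proof.
\end{proof}

\begin{lemma}\label{l:ell}
Write $\psi_\gamma(2\cos\theta)=\sum_{j\ge1}a_j\cos j\theta$, and put
$\Xi(\theta)=\sin\theta-\sum_{j\ge1}a_j\sin j\theta$.
\begin{enumerate}[(i)]
\item The function $\Xi$ is continuously differentiable. It satisfies
$0<\Xi\le\cI(\bar\gamma)$ on $(0,\pi)$ and $\Xi'(0)=-\Xi'(\pi)=\bar\gamma$.
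\item $\int\psi_\gamma'=2\cI(\gamma)$, $\ \kappa(\psi_\gamma)=\gamma^2/\sqrt2$, and
$\ \omega(\psi_\gamma)^2=\cJ(\gamma)/2$.
\item The first equation in \eqref{u} has a unique solution in $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $z=w+1/w$, the function $\frac12(z-\sqrt{z^2-4\gamma^2})$ is analytic in the
unit disk and continuous on its closure. Its expansion begins with $\gamma^2w$. At
$w=e^{\mathrm i\theta}$, $0\le\theta\le\pi$, its imaginary part is
\[
\sqrt{(\gamma^2-\cos^2\theta)_+}=-\partial_\theta\psi_\gamma(2\cos\theta).
\]
The function therefore equals $\sum ja_jw^j$, and $a_1=\gamma^2$. Taking real
parts gives
\[
\Xi'(\theta)=\operatorname{sgn}(\cos\theta)\sqrt{(\bar\gamma^2-\sin^2\theta)_+}.
\]
This proves (i). It also shows that $\Xi=\cI(\bar\gamma)$ wherever
$|\cos\theta|\le\gamma$.

The first claim in (ii) follows by integrating the imaginary part. The second
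follows from $\int\psi_\gamma'\rho=a_1/2$. For the third, Parseval's identity
gives
\[
\frac\pi2\sum ja_j^2
=\int_0^\pi\sqrt{(\gamma^2-\cos^2\theta)_+}\,\big(\sin\theta-\Xi(\theta)\big)d\theta
=\frac\pi2\gamma^2-2\cI(\gamma)\cI(\bar\gamma).
\]

For (iii), let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals.
Then $\cI(\gamma)=\mathbf E(\gamma)-\bar\gamma^2\mathbf K(\gamma)$ and
$d\cI/d(\gamma^2)=\mathbf K(\gamma)/2$. Legendre's relation gives
$d\cJ/d(\gamma^2)=4\mathbf K(\bar\gamma)\cI(\gamma)/\pi>0$. So $\cJ(\gamma)$
increases from $0$ to $1$, while $\cI(\bar\gamma)$ decreases from $1$ to $0$.
\end{proof}

\subsubsection{Proof of the theorem}

Normalize $\sigma=1$ and write $u=u_\alpha(R)$. By \eqref{u},
$R=\sqrt2u\,\cI(\bar\gamma)/\pi$ and $z_*=u\sqrt{\cJ(\gamma)}$.

\emph{Upper bound.} For $\psi=\psi_\gamma/(2\cI(\gamma))$, Lemma~\ref{l:ell} gives
\[
\frac{R+z_*\omega(\psi)}{\kappa(\psi)}
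=\frac u{\gamma^2}\Big(\frac4\pi\cI(\gamma)\cI(\bar\gamma)+\cJ(\gamma)\Big)=u .
\]
Convolve $\psi$ with a narrow, even, smooth, compactly supported density. The
result is a score whose derivative is uniformly close to $\psi'$. Its values of
$\kappa$ and $\omega$ are then also close. Apply Theorem~\ref{t:cover} with known
$\sigma$, small $\varepsilon$ and a slightly smaller $\alpha$. This gives
$\limsup\nu(X)L_R\le u$, and $\nu(X)/\|X\|_F\to1$ by flatness.

\emph{Lower bound.} Fix $0<\lambda<1$. Put $b=\lambda u/\nu(X)$ and
$h=\sqrt2\lambda u=\lambda\pi R/\cI(\bar\gamma)$. Define the conjugate pair
\[
\phi_*(x)=\frac{\lambda\pi}{\cI(\bar\gamma)}\Big(\frac x2-\psi_\gamma(x)\Big),
\qquad \xi_*=\frac{\lambda\pi}{\cI(\bar\gamma)}\,\Xi .
\]
Then $hx-2R\phi_*=2h\psi_\gamma$, so
\[
\omega(hx-2R\phi_*)=2\lambda z_*<2z_* .
\]
By Lemma~\ref{l:ell}(i), $\xi_*\le\lambda\pi$ and $\xi_*/\sin\theta>0$ on
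$[0,\pi]$. The Fej\'er means of $\xi_*$ converge to it in $C^1$. We can therefore
find a polynomial $g$ that satisfies the conditions of Lemma~\ref{l:tilt} and has
$\omega(hx-2R\phi)<2z_*$.

Apply that lemma with $m=2R$, then \eqref{tv}, and take a maximal coupling. We
obtain $W_-,W_+\sim\mu$ and $k\times R$ matrices $V_-,V_+$ such that
\begin{equation}\label{event}
W_-+V_-V_-'+V_+V_+'=W_++(2h/k)I
\end{equation}
with a probability whose limit exceeds $2\Phi(-z_*)=\alpha$. Use \eqref{split}
with a common $G^\perp$, and set
\[
U_\pm=\sqrt{k/2}\,PW_\pm Q'+G^\perp,\quad
\Gamma_\pm=\mp\sqrt{k/2}\,PV_\pm V_\pm'Q',\quad
X_0=\frac{\nu(X)}{\sqrt k}PQ' .
\]
On the event \eqref{event} we have $-bX_0+\Gamma_-+U_-=bX_0+\Gamma_++U_+$.

It remains to replace $X_0$ by $X$. Since
$\|X-X_0\|_F^2=\|X\|_F^2-\nu(X)^2$, flatness gives $b\|X-X_0\|_F\to0$. So
$U_+-2b(X-X_0)$ can be coupled to agree with a standard normal matrix with
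probability tending to one. Use that matrix as the error under $\beta=b$. Then
\eqref{two} holds for large $k$, and so $L_R\ge b$. Letting $\lambda\uparrow1$
proves part (i).

\emph{Part (ii).} The case $t=0$ is trivial, and by symmetry we may take $t>0$.
The polynomial $g(w)=\sqrt2\,tw/R$ satisfies the conditions of
Lemma~\ref{l:tilt}. It has $R\phi(x)=tx/\sqrt2$ near $[-2,2]$. By that lemma with
$m=R$ and by \eqref{tv}, the law of $W+VV'$ is within $o(1)$ of the law of
$W+(\sqrt2t/k)I$. Take $\Gamma=\sqrt{k/2}\,PVV'Q'$ and build $U$ from $W$ by
\eqref{split}. The law of $\Gamma+U$ is then within $o(1)$ of that of
$tX_0/\nu(X)+U$. Finally, $X_0/\nu(X)-X/\|X\|_F$ tends to zero in Frobenius norm.
\qed

\subsection{Proof of Theorem \ref{t:general}}

Normalize $\sigma=1$. Fix $0<\lambda<1$ and put $b=2\lambda R/\nu_q(X)$. Remove
the leading $q$ singular components of $X$, and apply Theorem~\ref{t:couple}(ii)
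to the rest. By \eqref{sub},
\[
d(2bX)\le q+2\lambda R+O(R^{3/4}),
\]
which is eventually at most $2R$. By \eqref{dB}, $B_R\ge b$. Letting
$\lambda\uparrow1$ proves the lower bound.

For the upper bound, apply Theorem~\ref{t:cover} with known $\sigma$ and a smaller
$\alpha$. For every fixed score and every $\varepsilon>0$, it gives
\[
\limsup\frac{\nu_q(X)L_R}R\le\frac{1+\varepsilon}{\kappa(\psi)} .
\]
As $\psi'$ concentrates at zero, $\kappa(\psi)\to\sqrt2\rho(0)=\sqrt2/\pi$. Let
$\varepsilon\downarrow0$. \qed

\end{document}
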